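# A Short Proof of Order Independence for Rationalizability with Monotone Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt [2005] proved two order independence theorems for the transfinite elimination of never best responses. Both assume that a smaller game admits no new beliefs. The first concerns better responses taken from the initial game. The second also covers better responses taken from the current or the reduced game, provided that best responses exist in every restriction of the game.

We derive both theorems from one lemma with a proof of a few lines. We use no fixpoint theorem, no preliminary construction of the outcome and no induction comparing the procedures. For the second theorem, best responses need to exist in the initial game only.

## 1 Introduction

The rationalizable strategies of Bernheim [1984] and Pearce [1984] are those left after repeatedly discarding never best responses. Apt [2005] asked whether the result changes when each round discards only some of them. He allowed arbitrary strategy sets and transfinitely many rounds. He also distinguished three reduction relations, according to whether the better responses come from the initial, the current or the reduced game.

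His answer has two parts. If beliefs depend monotonically on the game (property **A**), every maximal elimination by the first relation ends in the largest set of strategies that justifies itself (his Theorem 4.2). If best responses moreover exist in every restriction (property **B**), all three relations have this outcome (his Theorem 5.6). The proof constructs the outcome as a union, shows by transfinite induction that it survives, and transfers the result to the other relations by two equivalence lemmas. One of these needs a further transfinite induction.

Later work placed these results in more general settings. Apt [2007] obtained order independence for monotonic operators from Tarski's Fixpoint Theorem and a lemma comparing transfinite iterations. Apt [2011] gave a proof for finite games based on Newman's Lemma. Chen, Long and Luo [2007] treated strict dominance in arbitrary games, and Luo, Qian and Qu [2020] treated abstract elimination procedures that are monotonic along elimination paths. For strict dominance, Crescenzi [2026] characterized when the variants of the procedure agree. He also reports related results of Manili that cover rationalizability; we know these only from his summary.

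In this paper we prove both of Apt's theorems from the following observation, valid under property **A**.

> Suppose that the elimination has reached $G$. If each strategy in a set $C$ is a best response in the initial game to a belief held in $C\cup G$, then no strategy in $C$ has been removed.

The first theorem follows by taking for $C$ a set that justifies itself. The second follows by taking for $C$ the set of best responses to the beliefs held in $G$.

The ingredients have precedents. Both special cases occur, with separate arguments, inside the proofs of Theorem 4.2 and Lemma 5.5 of Apt [2005]. An analogue of the second underlies Lemma 1 of Crescenzi [2026]. Examining the first step that removes a member of a given set is a standard device, used for finite games in Gurvich [2017]. The union $C\cup G$ is modelled on the strong coinduction rule, see, e.g., Paulson [1997], although here $G$ need not be a fixpoint. Requiring best responses only in the initial game goes back to Apt [2007]. Our contribution is the shorter derivation, which invokes none of these results.

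## 2 Preliminaries

Fix a game $H=(T_1,\ldots,T_n,p_1,\ldots,p_n)$ with arbitrary non-empty strategy sets $T_i$ and real-valued payoff functions $p_i$. A ***restriction*** of $H$ is a tuple $G=(S_1,\ldots,S_n)$ with $S_i\subseteq T_i$ for all $i$. Any of the sets $S_i$ may be empty.

We regard the strategy sets of different players as disjoint and identify $G$ with $S_1\cup\cdots\cup S_n$. Restrictions are then just the subsets of $H$. A subscript, as in $s_i$, indicates the owner of a strategy.

## 3 Beliefs and best responses

A ***belief structure*** provides for each player $i$

- a non-empty set $\mathcal B_i$ of beliefs,
- an expected payoff function $p_i:T_i\times\mathcal B_i\to\mathbb R$,
- for each restriction $G$, a set $\mathcal B_i(G)\subseteq\mathcal B_i$ of beliefs ***held in*** $G$, which Apt writes as $\mathcal B_i\mathbin{\dot\cap}G$.

For example, in the ***pure*** belief structure $\mathcal B_i(G)=\prod_{j\ne i}S_j$. From now on we fix an arbitrary belief structure. The monotonicity assumption is the following.

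**A** If $G\subseteq G'\subseteq H$, then $\mathcal B_i(G)\subseteq\mathcal B_i(G')$ for every player $i$.

A strategy $s_i\in G$ is a ***best response in*** $G$ to $\mu_i$ if $p_i(s_i,\mu_i)\ge p_i(t_i,\mu_i)$ for all $t_i\in G$. Put

$$
BR(G):=\bigcup_{i=1}^n\{s_i\in T_i\mid s_i\text{ is a best response in }H\text{ to some }\mu_i\in\mathcal B_i(G)\}.
$$

Under property **A** the map $BR$ is monotonic: $G\subseteq G'$ implies $BR(G)\subseteq BR(G')$. A restriction $G$ is ***$\mathcal B$-closed*** if $G\subseteq BR(G)$.

## 4 Reductions relative to the initial game

We write $G\leadsto G'$ if $G'\subsetneq G$ and no strategy in $G\setminus G'$ belongs to $BR(G)$. In other words,

$$
G\leadsto G'\quad\text{iff}\quad G\cap BR(G)\subseteq G'\subsetneq G. \tag{1}
$$

In particular, no $\leadsto$ step starts in $G$ iff $G$ is $\mathcal B$-closed.

**Definition 4.1** Let $\longmapsto$ be a relation on restrictions such that $G\longmapsto G'$ implies $G'\subsetneq G$. A ***$\longmapsto$ sequence*** is an ordinal-indexed sequence $(G_\alpha)_{\alpha\le\gamma}$ in which

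- $G_0=H$,
- $G_\alpha\longmapsto G_{\alpha+1}$ for $\alpha<\gamma$,
- $G_\beta=\bigcap_{\alpha<\beta}G_\alpha$ for limit ordinals $\beta\le\gamma$.

It is ***maximal***, with ***outcome*** $G_\gamma$, if no $\longmapsto$ step starts in $G_\gamma$. A restriction is ***reachable*** if it is a term of some $\leadsto$ sequence. $\Box$

The terms of such a sequence strictly decrease. A maximal $\leadsto$ sequence always exists: pass from $G$ to $G\cap BR(G)$ as long as this removes something, and intersect at limits. The process stops, because the ordinals cannot be mapped injectively into the set of subsets of $H$.

**Lemma 4.2 (Survival)** *Assume property **A**. Let $G$ be reachable and let $C$ be a restriction with $C\subseteq BR(C\cup G)$. Then $C\subseteq G$.*

**Proof.** Take a $\leadsto$ sequence ending in $G$. If $C\not\subseteq G$, the sequence has a first term that does not include $C$. This term is neither $H$ nor an intersection of earlier terms, so it is of the form $G_{\alpha+1}$. Then $C\cup G\subseteq G_\alpha$, so monotonicity and (1) give

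$$
C\subseteq G_\alpha\cap BR(G_\alpha)\subseteq G_{\alpha+1},
$$

a contradiction. $\Box$

The first application is Theorem 4.2 of Apt [2005].

**Theorem 4.3 (Order Independence I)** *Assume property **A**. The outcome of every maximal $\leadsto$ sequence is the largest $\mathcal B$-closed restriction of $H$.*

**Proof.** An outcome $G$ is $\mathcal B$-closed by (1). Any $\mathcal B$-closed $C$ satisfies $C\subseteq BR(C)\subseteq BR(C\cup G)$, so $C\subseteq G$ by the Survival Lemma. $\Box$

Since a maximal sequence exists, this also proves that a largest $\mathcal B$-closed restriction exists.

## 5 Reductions relative to the current and the reduced game

For restrictions $G'\subsetneq G$ and $R$, consider the condition

$$
\forall i\;\;\forall s_i\in G\setminus G'\;\;\forall\mu_i\in\mathcal B_i(G)\;\;\exists t_i\in R\quad p_i(t_i,\mu_i)>p_i(s_i,\mu_i). \tag{2}
$$

For $R=H$ it says that $G\leadsto G'$. We write $G\rightarrow G'$ if it holds for $R=G$, and $G\Rightarrow G'$ if it holds for $R=G'$. As $G'\subseteq G\subseteq H$, each $\Rightarrow$ step is a $\rightarrow$ step, and each $\rightarrow$ step is a $\leadsto$ step.

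Apt's property **B** requires that for every restriction $G$, each belief held in $G$ has a best response in $G$. We need only the case $G=H$.

**B₀** Each belief held in $H$ has a best response in $H$.

The next result therefore includes Theorem 5.6 of Apt [2005].

**Theorem 5.1 (Order Independence II)** *Assume properties **A** and **B₀**.*

*(i) The relations $\leadsto$, $\rightarrow$ and $\Rightarrow$ have the same maximal sequences. All these sequences end in the largest $\mathcal B$-closed restriction $G^\ast$.*

*(ii) Each $s_i\in G^\ast$ is a best response in $G^\ast$ to a belief in $\mathcal B_i(G^\ast)$.*

**Proof.** (i) Let $G$ be reachable and $G\leadsto G'$. By monotonicity the Survival Lemma applies to $C:=BR(G)$. So $BR(G)\subseteq G$, and hence $BR(G)\subseteq G'$ by (1).

Take $s_i\in G\setminus G'$ and $\mu_i\in\mathcal B_i(G)\subseteq\mathcal B_i(H)$. By **B₀** some $t_i$ is a best response in $H$ to $\mu_i$. All such best responses lie in $BR(G)\subseteq G'$. So $t_i\in G'$, while $s_i$ is not one of them, which gives $p_i(t_i,\mu_i)>p_i(s_i,\mu_i)$. Thus $G\Rightarrow G'$.

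The three relations therefore allow the same steps from each reachable restriction. A sequence of any of the three kinds is a $\leadsto$ sequence, so all its terms are reachable. Hence the relations have the same sequences and the same maximal sequences. Theorem 4.3 identifies the outcome.

(ii) The restriction $G^\ast$ is $\mathcal B$-closed, and a best response in $H$ that belongs to $G^\ast$ is a best response in $G^\ast$. $\Box$

The next example shows that **B₀** is strictly weaker than **B**, and that reachability matters in the proof.

**Example 5.2** Take two players with $T_i=[0,1]$, $p_i(s_1,s_2)=s_i$ and pure beliefs. Property **B₀** holds, since $1$ is always a best response. Property **B** fails, since $G=([0,1),[0,1))$ contains no strategy that is a best response in $G$. Moreover, $G\rightarrow(\{0\},\{0\})$ holds but $G\Rightarrow(\{0\},\{0\})$ does not. The restriction $G$ is not reachable, because the strategy $1$ is never removed. $\Box$

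## 6 Compact games and finite games

The game in Example 5.2 is compact and has continuous payoffs. So these conditions do not imply **B** when restrictions are arbitrary subsets, although Section 6 of Apt [2005] uses this implication. They do imply **B₀**, which suffices for order independence.

**Corollary 6.1** *The conclusions of Theorem 5.1 hold in each of the following cases.*

*(i) Beliefs are pure, each $T_i$ is compact, and each $p_i$ is upper semicontinuous in the strategy of player $i$.*

*(ii) $H$ is the mixed extension of a finite game and $\mathcal B_i(G)=\prod_{j\ne i}\operatorname{conv}(S_j)$.*

*(iii) $H$ is finite and the belief structure satisfies **A**.*

**Proof.** In (i) and (ii), property **A** holds because products and convex hulls preserve inclusion. Property **B₀** holds because an upper semicontinuous function attains its maximum on a non-empty compact set. In (iii) the maximum is taken over a finite set. $\Box$

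## 7 Concluding remarks

The following table lists what replaces each part of the original proof.

| Apt [2005] | This paper |
|---|---|
| Construction of the largest $\mathcal B$-closed restriction as a union | Not needed: any outcome is that restriction |
| Transfinite induction showing that it survives | Survival Lemma, with $C$ a $\mathcal B$-closed restriction |
| Survival of best responses, inside Lemma 5.5 | The same lemma, with $C=BR(G)$ |
| Transfinite induction relating $\leadsto$ to $\rightarrow$ (Lemma 5.5) | Not needed: single steps are compared |
| Agreement of $\rightarrow$ and $\Rightarrow$ on all restrictions (Lemma 5.3) | Not needed: $\rightarrow$ lies between the other two relations |

Compared with Apt [2007], we need neither Tarski's theorem nor a stage-by-stage comparison with the fastest elimination. Compared with Apt [2011], we need neither confluence nor finiteness.

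For Theorem 4.3 alone the gain is modest. Choosing a first counterexample is a form of transfinite induction, so the saving there is the prior construction of the outcome. The main gain concerns the theorem on all three relations, which now needs no transfinite argument beyond the one used for Theorem 4.3.

Finally, the appeal to well-ordering in the Survival Lemma cannot be dropped.

**Example 7.1** Two players with pure beliefs each choose an integer. A player receives $1$ if his number exceeds the opponent's by exactly one, and $0$ otherwise. Properties **A** and **B₀** hold and $H$ is $\mathcal B$-closed.

For $k\in\mathbb Z$, let $G_k$ give both players the integers that are at least $k$. Then $G_k\leadsto G_{k+1}$ for all $k$. The union of these restrictions is $H$ and their intersection is empty. So if rounds could be indexed by $\mathbb Z$, legal steps would remove a whole non-empty $\mathcal B$-closed restriction, with no step being the first to touch it. $\Box$
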